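\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\Fair}{\mathit{Fair}}
\newcommand{\core}{\mathit{core}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Worst-Case Fairness in Two-Sided Markets with Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case fairness of a cooperative game, introduced by Bonchi\c{s} and Istrate, is the largest R\'enyi divergence between a core allocation and a baseline. For convex games it has no approximation scheme unless P $=$ NP. We determine its complexity in the classical two-sided markets: assignment games and labor markets with gross substitutes. For integer values, every order $\lambda>0$ and every given positive baseline, there is a fully polynomial approximation scheme and, with exact real arithmetic, a pseudo-polynomial exact algorithm. Exact computation is NP-hard for every rational order, already for assignment games and the uniform baseline. The proof shows that maximizing the Euclidean norm subject to difference constraints is NP-hard.

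We then allow any continuous, strictly Lorenz-monotone inequality index, in markets where no core payoff exceeds a constant multiple of the average. Assuming the Small Set Expansion Hypothesis and P $\neq$ NP, the worst case has an additive approximation scheme if and only if pooling two populations with the same mean never raises the index above both of its former values. The generalized entropy indices pass this test, and the Gini index fails it.
\end{abstract}

\section{Introduction}

Stability rarely determines how the gains from cooperation are divided. The core of a game is usually a large polytope, and an observer who cannot choose the outcome would like to know how unequal it may be. Bonchi\c{s} and Istrate \cite{BI12} turned this question into a cooperative counterpart of the price of anarchy. Their \emph{worst-case fairness} is the largest R\'enyi divergence of a core allocation from a baseline, such as equal division. It is an increasing function of a generalized entropy index of Cowell and Kuga \cite{CK}.

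Such a measure is useful only if it can be evaluated, and evaluating it means maximizing a convex function over a polytope. Earlier work concerns convex games and gives NP-hardness results and additive guarantees for greedy algorithms \cite{BI12,BI14,CFJo}. A constant additive error is unavoidable there unless P $=$ NP \cite{CFJs}. Two questions remain. Are there important games in which the measure can be computed accurately? And does it matter that inequality is measured by an entropy rather than, say, by the Gini index?

We answer both questions for the standard models of a market with money: the assignment games of Shapley and Shubik \cite{SS} and the labor markets with gross substitutes of Kelso and Crawford \cite{KC}. In these markets worst-case fairness has a fully polynomial approximation scheme, for every order and every given positive baseline (Corollary~\ref{cor:fair}). The scheme cannot be replaced by an exact polynomial algorithm unless P $=$ NP (Theorem~\ref{thm:hard}). Under the same assumption, no scheme exists once two-sidedness or substitutability is dropped (Proposition~\ref{prop:boundary}). Finally, for markets with bounded payoffs and under the Small Set Expansion Hypothesis, we characterize the continuous, strictly Lorenz-monotone indices whose worst case has an approximation scheme (Theorem~\ref{thm:dich}). The criterion is a weak form of subgroup consistency, the property that underlies Shorrocks' axiomatization of the generalized entropy family \cite{Sh}. This gives a computational reason for the choice of indices made in \cite{BI12}.

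The closest work on these markets seeks the \emph{fairest} core allocation \cite{Va,GGSV} or bounds the size of the core in random markets \cite{KSS}. Optimizing over a lattice of stable outcomes goes back to Irving, Leather and Gusfield \cite{ILG}, and our algorithm uses this idea together with Topkis' theory of supermodular functions \cite{To}. For assignment games its pseudo-polynomial version also follows from known cut-based methods \cite{HN,AHO}. Norm maximization is NP-hard over general polytopes \cite{BGKL}. To our knowledge its hardness over difference constraints, the approximation scheme and the classification of indices are new.

The paper is organized as follows. Section 2 collects definitions and known facts. Section 3 isolates the structure that our markets share. Section 4 gives the algorithm, Section 5 the hardness of exact computation, and Section 6 the classification of indices. Two short reductions are left to the Appendix.

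\section{Preliminaries}

Our games $\Gamma=(N,v)$ have $n$ players, nonnegative integer values and $V=v(N)>0$. We write $x(S)=\sum_{i\in S}x_i$. The core consists of the vectors $x$ with $x(N)=V$ and $x(S)\ge v(S)$ for all $S$. A \emph{baseline} is a positive vector $q$ with $q(N)=V$, and $U$ is the uniform baseline.

\begin{definition}[\cite{BI12}]
For $\lambda>0$, $\lambda\ne1$, let
\[
D_\lambda(x\|q)=\frac1{\lambda-1}\ln\sum_i\Big(\frac{x_i}V\Big)^{\lambda}\Big(\frac{q_i}V\Big)^{1-\lambda},
\]
and let $D_1$ be the limit as $\lambda\to1$. The \emph{worst-case fairness} of a game with an integer core allocation is
\[
\Fair_\lambda(\Gamma,q)=\max\{D_\lambda(x\|q):x\in\core(\Gamma)\cap\Z^N\}.
\]
\end{definition}

Put $\phi_\lambda(t)=\frac{t^\lambda-1-\lambda(t-1)}{\lambda(\lambda-1)}$ and $\phi_1(t)=t\ln t-t+1$. These functions are nonnegative and continuous on $[0,\infty)$, and $\phi_\lambda''(t)=t^{\lambda-2}$. The \emph{generalized entropy index} is $E_\lambda(x)=\sum_i(q_i/V)\,\phi_\lambda(x_i/q_i)$. If $x\ge0$ and $x(N)=V$, then
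\begin{equation}\label{eq:DE}
D_1=E_1,\qquad D_\lambda=\frac{\ln\big(1+\lambda(\lambda-1)E_\lambda\big)}{\lambda-1}\quad(\lambda\ne1).
\end{equation}
Thus $D_\lambda$ is an increasing function of $E_\lambda$, whose derivative is bounded away from zero as long as $E_\lambda$ is bounded.

\begin{definition}
In a \emph{labor market} the players are workers and firms. Firm $j$ has a monotone integer valuation $v_j$ on sets of workers, with $v_j(\emptyset)=0$, given by a value oracle. The value of a coalition is the largest total valuation obtained by assigning disjoint sets of its workers to its firms.

A set $A$ is \emph{demanded} by $j$ at wages $p\ge0$ if it maximizes $v_j(A)-p(A)$. The market has \emph{gross substitutes} if, whenever a firm demands $A$ and some wages rise, it demands a set containing all workers of $A$ whose wages did not rise. An \emph{assignment game} is the special case $v_j(A)=\max_{i\in A}a_{ij}$.
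\end{definition}

In an \emph{induced subgraph (IS) game} the players are the vertices of a graph with nonnegative edge weights, and $v(S)$ is the weight of the edges inside $S$. Its core consists of all ways to split each weight between the two endpoints. Its Shapley value $Sh$ splits each weight equally \cite{DP,BI12}.

A \emph{difference polytope} is a nonempty bounded set $P\subset\R^m$ defined by inequalities $p_k-p_l\le d_{kl}$, where $0\le k,l\le m$, the $d_{kl}$ are integers and $p_0=0$. It has integer vertices and is closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Its least and greatest points can be found by shortest path computations.

We use the following known results.
\begin{itemize}
\item[(F1)] With gross substitutes the core is nonempty \cite{KC}, and an optimal assignment can be found in polynomial time (see \cite{PL}). A set is demanded if and only if it cannot be improved by adding one worker, removing one worker, or exchanging one worker for another \cite{GS}.
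\item[(F2)] Let a family of subsets of a finite set be closed under union and intersection. Suppose we are given its smallest member and, for each element, the smallest member containing it. Then a supermodular function on the family can be maximized in strongly polynomial time \cite[Section 49.3]{Sc}.
\item[(F3)] Assume the Small Set Expansion Hypothesis (SSEH) of \cite{RS}. For every $\eta>0$ it is NP-hard to distinguish bipartite graphs with $h$ vertices per side that contain $K_{(1/2-\eta)h,(1/2-\eta)h}$ from those that contain no $K_{\eta h,\eta h}$ \cite{Ma}.
\end{itemize}

\section{The core of a two-sided game}

\begin{definition}
A \emph{two-sided description} of $\Gamma$ consists of a division of the players into payers and receivers, an integer endowment for each player, a payer and a receiver for each of $m$ payments, and a difference polytope $P\subset\R^m$. For $p\in\R^m$ let $x_i(p)$ be the endowment of $i$, plus what $i$ receives, minus what $i$ pays. We require $\core(\Gamma)=\{x(p):p\in P\}$.
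\end{definition}

Note that $\sum_ix_i(p)=V$ for every $p\in\R^m$, whether or not $p\in P$.

\begin{lemma}\label{lem:desc}
Labor markets with gross substitutes and IS games on bipartite graphs have two-sided descriptions, computable in polynomial time.
\end{lemma}

\begin{proof}
In a labor market the core inequalities reduce to $x\ge0$ and $x_j+x(A)\ge v_j(A)$. Fix an optimal assignment $(A_j)$. Summing the inequalities for the sets $A_j$ shows that in the core they are all tight and unassigned workers get $0$. So endow firm $j$ with $v_j(A_j)$ and let it pay a wage to each worker of $A_j$. What remains is that wages are nonnegative and each $A_j$ is demanded. By (F1) these are difference constraints, with $p_0$ serving as the wage of the unassigned workers.

In a bipartite IS game, endow each left vertex with the weight of its edges. Along each edge $e$ it pays an amount in $[0,w_e]$, where $w_e$ is the weight of $e$. Here $P$ is a box.
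\end{proof}

Conversely, every difference polytope is the core of an assignment game. This is essentially Quint's characterization \cite{Qu}. We need it in the following form.

\begin{lemma}\label{lem:real}
Let $P\subset\R^m$ be a difference polytope, and let $\alpha_i,\beta_i$ be integers with $\alpha_i+z_i\ge0$ and $\beta_i-z_i\ge0$ for all $z\in P$. One can construct in polynomial time an assignment game with $2m+2$ players whose core allocations are exactly the following: for some $z\in P$, the $i$th worker and firm get $(\alpha_i+z_i,\beta_i-z_i)$ for $1\le i\le m$, and the other two players get $0$.
\end{lemma}

\begin{proof}
Put $\alpha_0=\beta_0=z_0=0$ and $a_{ij}=\min_{z\in P}(\alpha_i+z_i+\beta_j-z_j)$ for $0\le i,j\le m$. These are nonnegative integers. Each listed allocation gives worker $i$ and firm $j$ at least $a_{ij}$ together, and has total $\sum_ia_{ii}$. Hence the diagonal assignment is optimal and the listed allocations are in the core. Conversely, a core allocation gives pair $i$ exactly $a_{ii}=\alpha_i+\beta_i$. So it has the stated form for some $z$ with $z_0=0$, and the remaining core inequalities say that $z\in P$.
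\end{proof}

\begin{example}\label{ex}
{\em Take $a_{11}=a_{22}=4$, $a_{12}=6$ and $a_{21}=0$. The stable wages satisfy $0\le p_1,p_2\le4$ and $p_1-p_2\ge2$. The firms prefer $p=(2,0)$ and the workers prefer $p=(4,2)$. Both give the payoffs $0,2,2,4$ in some order, at divergence $D_1=\frac12\ln2$ from $U$. The third vertex $p=(4,0)$ gives the payoffs $0,0,4,4$, so $\Fair_1(\Gamma,U)=\ln2$. The least fair outcome is neither side's favorite.}
\end{example}

\subsection{Further comments}

A convex function of $x(p)$ is maximized at a vertex of $P$, and the vertices are integral. For two-sided games the restriction to integer allocations therefore does not change $\Fair_\lambda$.

The values of $\phi_\lambda$ are usually irrational. In Theorem~\ref{thm:alg} and its corollaries we count an evaluation of the objective, an arithmetic operation or a comparison as one step. For rational piecewise linear objectives, which are all we need in Section 6, the bounds also hold in the bit model.

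\section{Results}

The algorithm rests on one remark. When all payments rise, each individual payoff moves in a fixed direction. This makes any convex function of that payoff supermodular in the payments.

Let $\Psi(x)=\sum_i\psi_i(x_i)$, where each $\psi_i:[0,V]\to[0,\infty)$ is convex, and let $\OPT$ be the maximum of $\Psi$ over the core. Let $l$ and $h$ be the least and greatest points of $P$. Looking at the receiver of payment $k$ shows that $h_k-l_k\le V$.

\begin{figure}[h]
\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{INPUT:} A two-sided description, an objective $\Psi$, and for each payment $k$ a set of integers $T_k\subseteq[l_k,h_k]$ containing $l_k$ and $h_k$.
\begin{enumerate}
\item For $p\in P$, let $\lfloor p\rfloor$ be obtained by rounding each $p_k$ down to $T_k$.
\item Find $\hat p\in P\cap\Z^m$ that maximizes $\Psi(x(\lfloor p\rfloor))$.
\end{enumerate}
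\textbf{OUTPUT:} The core allocation $x(\hat p)$.
\end{minipage}}
\end{center}
\caption{The Rounding algorithm. Only the objective is rounded, so the output lies exactly in the core.}
\end{figure}

\subsection{Main result}

\begin{theorem}\label{thm:alg}
Given a game with a two-sided description, and $\Psi$ as above, one can find
\begin{enumerate}
\item an integer core allocation with $\Psi=\OPT$, in time polynomial in the length of the description and $V$;
\item an integer core allocation with $\Psi\ge(1-\varepsilon)\OPT$, in time polynomial in the length of the description and $1/\varepsilon$, for any $0<\varepsilon<1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:fair}
Let $\lambda>0$. Given a labor market with gross substitutes and a baseline $q$, one can find an integer core allocation $x$ with
\[
D_\lambda(x\|q)\ge(1-\varepsilon)\Fair_\lambda(\Gamma,q)
\]
in time polynomial in $n$, $\log V$ and $1/\varepsilon$. A maximizer can be found in time polynomial in $n$ and $V$.
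\end{corollary}

\begin{corollary}\label{cor:is}
For IS games on bipartite graphs, $\Fair_\lambda(\Gamma,q)$ can be computed in a number of steps polynomial in $n$, for every $\lambda>0$ and every given baseline.
\end{corollary}

The hypotheses cannot simply be dropped. In a \emph{matching game}, $v(S)$ is the maximum weight of a matching inside $S$ in a graph that need not be bipartite.

\begin{proposition}\label{prop:boundary}
For every $\lambda>0$ there is $\varepsilon>0$ such that it is NP-hard to approximate each of the following with additive or relative error $\varepsilon$:
\begin{enumerate}
\item $\Fair_\lambda(\Gamma,U)$ for matching games with weights at most $3$ and nonempty integer core;
\item $\Fair_\lambda(\Gamma,U)$ for labor markets with nonempty integer core in which each firm needs one specific pair of workers;
\item $\Fair_\lambda(\Gamma,Sh)$ for IS games with unit weights and maximum degree $3$.
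\end{enumerate}
\end{proposition}

The proof is in the Appendix. Part 3 gives the NP-hardness asked for in the first open question of \cite{BI12}.

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{lemma}\label{lem:sfm}
The Rounding algorithm runs in time polynomial in the length of the description and $\sum_k|T_k|$.
\end{lemma}

\begin{proof}
Encode $\lfloor p\rfloor$ by the set $S(p)=\{(k,t):t\in T_k,\ t\le p_k\}$. The map $S$ turns $\wedge$ and $\vee$ into intersection and union. So the sets $S(p)$ with $p\in P\cap\Z^m$ form a family as in (F2). Its smallest member is $S(l)$. Its smallest member containing $(k,t)$ is $S(p^{k,t})$, where $p^{k,t}$ is the least point of $P$ with $p_k\ge t$.

For any $p,p'$, the numbers $x_i(p\wedge p')$ and $x_i(p\vee p')$ have the same sum as $x_i(p)$ and $x_i(p')$. Since $i$ only pays or only receives, the first two numbers enclose the last two. By convexity, $\psi_i(x_i(p))$ is supermodular on the box $[l,h]$. Hence (F2) finds the best member $S$ of the family. The coordinatewise maximum $\hat p$ of $l$ and the points $p^{k,t}$, $(k,t)\in S$, satisfies $S(\hat p)=S$.
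\end{proof}

Part 1 follows by taking all integers of $[l_k,h_k]$ as $T_k$. For part 2 let $\delta=\varepsilon/8$. Generate $T_k$ by starting at $t=l_k$ and repeating
\[
t\leftarrow t+1+\big\lfloor\tfrac\delta2\min(t-l_k,\,h_k-t)\big\rfloor
\]
until $t=h_k$. Then $|T_k|=O(\delta^{-1}\log(V+1))$, and an integer $p_k$ is rounded by at most $\delta\min(p_k-l_k,h_k-p_k)$.

Let $x_i^-\le x_i^+$ be the numbers $x_i(l)$ and $x_i(h)$ in increasing order. Take $p\in P\cap\Z^m$, and put $x=x(p)$ and $x'=x(\lfloor p\rfloor)$. Summing over the payments of player $i$ gives
\begin{equation}\label{eq:round}
|x_i'-x_i|\le\delta r_i,\qquad\text{where } r_i=\min(x_i-x_i^-,\,x_i^+-x_i).
\end{equation}
Let $\psi_i^*=\max(\psi_i(x_i^-),\psi_i(x_i^+))$, the maximum of $\psi_i$ on $[x_i^-,x_i^+]$. If $x_i'\ne x_i$, the slope of the chord of $\psi_i$ from $x_i$ to $x_i'$ lies between the slopes of the chords from $x_i$ to $x_i^-$ and to $x_i^+$. Both have absolute value at most $\psi_i^*/r_i$. So $|\psi_i(x_i')-\psi_i(x_i)|\le\delta\psi_i^*$. Since $x(l)$ and $x(h)$ are in the core,
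\begin{equation}\label{eq:two}
\OPT\le\sum_i\psi_i^*\le\Psi(x(l))+\Psi(x(h))\le2\,\OPT.
\end{equation}
Rounding therefore changes $\Psi$ by at most $2\delta\,\OPT$. Applying this to $\hat p$ and to an optimal point gives $\Psi(x(\hat p))\ge(1-4\delta)\OPT$. \qed

\begin{observation}
By \eqref{eq:two}, one of the two side-optimal allocations has $\Psi\ge\OPT/2$. Example~\ref{ex} shows that this factor is exact.
\end{observation}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
Use Lemma~\ref{lem:desc} and take $\Psi=E_\lambda$. The exact statement follows from \eqref{eq:DE}. For $\lambda\ge1$, $D_\lambda$ is a concave function of $E_\lambda$ that vanishes at $0$, so the relative error does not grow.

For $\lambda<1$ put $Z=1-\lambda(1-\lambda)E_\lambda=\sum_i(x_i/V)^\lambda(q_i/V)^{1-\lambda}$, so that $D_\lambda$ is proportional to $\ln(1/Z)$. Let $Z^*$ be the minimum of $Z$ over the core and $\hat Z$ its value at the output. We must show $\ln(\hat Z/Z^*)\le8\delta\ln(1/Z^*)$. By \eqref{eq:round}, $|x_i'-x_i|\le\delta x_i$, so $\ln(\hat Z/Z^*)\le\ln\frac{1+\delta}{1-\delta}\le3\delta$. This suffices if $Z^*\le1/2$. Otherwise we use $\hat Z-Z^*\le4\delta(1-Z^*)$, which gives $\ln(\hat Z/Z^*)\le8\delta(1-Z^*)\le8\delta\ln(1/Z^*)$.
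\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:is}]
Here $P$ is a box and the maximum is attained at a corner. Take $T_k=\{l_k,h_k\}$. The point $\hat p$ constructed in Lemma~\ref{lem:sfm} is then a best corner, and it is found by one application of (F2).
\end{proof}

\section{The exact worst-case fairness of assignment games}

The dependence on $V$ in Theorem~\ref{thm:alg}.1 cannot be made logarithmic unless P $=$ NP.

\begin{theorem}\label{thm:hard}
For every fixed rational $\lambda>0$ it is NP-hard to decide, given an assignment game $\Gamma$ and a rational $\eta$ in binary, whether $\Fair_\lambda(\Gamma,U)\ge\eta$.
\end{theorem}

Near an equal split every $E_\lambda$ behaves like a sum of squares. The substance of Theorem~\ref{thm:hard} is therefore the following geometric statement.

\begin{theorem}\label{thm:norm}
It is NP-complete to decide, given a difference polytope $P$ and an integer $k$ in binary, whether $\max_{z\in P}\|z\|_2^2\ge k$.
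\end{theorem}

The maximizers of a separable function on $P$ are closed under $\wedge$ and $\vee$, which rules out the usual gadgets. We instead place all cuts of a graph along a single increasing chain of exponentially many vertices that lie on one sphere. The chain is produced by repeated folding. This device is familiar from the networks of Zadeh \cite{Za} and of Disser and Skutella \cite{DS}, and \eqref{eq:saw} below is the sawtooth expansion of the square used by Yarotsky \cite{Ya}. The difficulty here is that all coordinates have the same weight, so the squares of the auxiliary variables would overwhelm the finest folds. We overcome it by using one row of folds for each binary digit. Each row has a much smaller scale than the previous one, and the cross terms between rows hold the folds in place.

\subsection{Proof of Theorem~\ref{thm:norm}}

A vertex of $P$ is a certificate, so the problem is in NP. We reduce from Max-Cut on a graph with vertices $0,\dots,m$, where $m\ge1$. We use rational data and clear denominators at the end.

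For $\tau\in[0,1]$ and $j\ge0$ let $f_j(\tau)$ be the distance from $\tau$ to $2^{-j}\Z$, and let $f_{-1}(\tau)=\tau$. Then $f_j=\min(f_{j-1},2^{-j}-f_{j-1})$. Put $g_j=f_j(2^{-j}-f_j)\ge0$. We have $g_0=\tau(1-\tau)$ and $g_{j+1}=f_j(2^{-j-1}-f_j)=g_j-2^{-j-1}f_j$. Hence
\begin{equation}\label{eq:saw}
\tau-\sum_{0\le j<r}2^{-j-1}f_j(\tau)=\tau^2+g_r(\tau).
\end{equation}

\paragraph{The polytope.}
Let $\rho=1/(16m2^m)$. The variables are $u_0,\dots,u_m$ and, for $0\le j<s\le m$, the endpoints of an interval $[y_{s,j},y'_{s,j}]$. Write $u_{m+1}=0$, $y_{s,-1}=u_{s+1}$ and $y'_{s,-1}=u_s$. The polytope $P$ is defined by $0\le u_s-u_{s+1}\le\rho^s$ and
\begin{equation}\label{eq:fold}
\max\big(y_{s,j-1},\,y'_{s,j-1}-\rho^s2^{-j-1}\big)\le y_{s,j}\le y'_{s,j}\le\min\big(y'_{s,j-1},\,y_{s,j-1}+\rho^s2^{-j-1}\big).
\end{equation}
These are difference constraints. Define the linear forms
\[
\tau_s=\rho^{-s}(u_s-u_{s+1}),\qquad \ell_{s,j}=\rho^{-s}(y'_{s,j}-y_{s,j}).
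\]
The two outer expressions in \eqref{eq:fold} have sum $y_{s,j-1}+y'_{s,j-1}$ and difference $\rho^s\min(\ell_{s,j-1},2^{-j}-\ell_{s,j-1})$. Call a point \emph{tight} if the first and last inequalities of \eqref{eq:fold} are always equalities. Every $(\tau_0,\dots,\tau_m)\in[0,1]^{m+1}$ determines one tight point of $P$, at which
\[
\ell_{s,j}=f_j(\tau_s),\qquad y_{s,j}+y'_{s,j}=u_s+u_{s+1}.
\]

\paragraph{The objective.}
For $0\le r\le m$ and $r<s\le m$ define the linear forms
\[
M_r=\tau_r-\sum_{0\le j<r}2^{-j-1}\ell_{r,j},\qquad
L_{s,r}=\tau_s-\sum_{0\le j<r}2^{-j-1}\ell_{s,j}-2^{-r}\ell_{s,r}.
\]
By \eqref{eq:saw}, at a tight point $M_r=\tau_r^2+g_r(\tau_r)$ and $L_{s,r}=\tau_s^2-f_r(\tau_s)^2$. For $r\le s$ let $\omega_{rs}=(r^2+r+1)\rho^{r+s}$. Writing $z$ for the vector of all variables, put
\[
\Phi(z)=\|z\|^2-\sum_{r<s}\big(\omega_{rs}-\tfrac12\rho^{2s}\big)L_{s,r}-\sum_{r\le s}\omega_{rs}M_r .
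\]

\begin{lemma}\label{lem:zeros}
We have $\Phi\le0$ on $P$. Equality holds exactly at the tight points with $\tau_r\in2^{-r}\Z$ for all $r$ and $|\tau_s-\tau_r|=f_r(\tau_s)$ for all $r<s$.
\end{lemma}

\begin{proof}
First let $z$ be tight. Then $y_{s,j}^2+(y'_{s,j})^2=u_s^2+u_{s+1}^2-\frac12\rho^{2s}L_{s,j}$. Using $u_s=\sum_{r\ge s}\rho^r\tau_r$, we get
\[
\|z\|^2+\tfrac12\sum_{r<s}\rho^{2s}L_{s,r}=u_0^2+\sum_{s\ge1}2s\,u_s^2=\sum_r\omega_{rr}\tau_r^2+2\sum_{r<s}\omega_{rs}\tau_r\tau_s .
\]
Substituting the values of $L_{s,r}$ and $M_r$ gives
\[
\Phi(z)=\sum_{r<s}\omega_{rs}\big[f_r(\tau_s)^2-(\tau_s-\tau_r)^2\big]-\sum_{r\le s}\omega_{rs}\,g_r(\tau_r).
\]
The function $f_r$ is $1$-Lipschitz and at most $2^{-r-1}$. So the bracket is at most
\[
2f_r(\tau_s)\big(f_r(\tau_s)-|\tau_s-\tau_r|\big)\le2^{-r}f_r(\tau_r)\le2g_r(\tau_r).
\]
Since $\sum_{s>r}\omega_{rs}<\omega_{rr}$, it follows that $\Phi(z)\le0$, and that equality forces every $g_r(\tau_r)$ to vanish. In that case every bracket is nonpositive, and $\Phi(z)=0$ exactly when all brackets vanish.

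Now let $z\in P$ be arbitrary, and let $\bar z$ be the tight point with the same $u$. Put
\[
e_{s,j}=\min(\ell_{s,j-1},2^{-j}-\ell_{s,j-1})-\ell_{s,j}\ge0,
\]
so that $\rho^se_{s,j}$ is the sum of the two outer slacks in \eqref{eq:fold}. By induction on $j$, $|\ell_{s,j}-f_j(\tau_s)|\le\sum_{i\le j}e_{s,i}$. Hence
\[
\ell_{s,j}-f_j(\tau_s)\le\sum_{i<j}e_{s,i}-e_{s,j}.
\]
In both $M_r$ and $L_{s,r}$, the absolute value of the coefficient of each $\ell$ is at least the sum of those of the later ones. Therefore
\[
M_r(z)\ge M_r(\bar z),\qquad L_{s,r}(z)\ge L_{s,r}(\bar z)+2^{-r}e_{s,r}.
\]
Also by induction on $j$, each of the $2s$ variables $y_{s,j},y'_{s,j}$ differs from its value at $\bar z$ by at most $\rho^s\sum_ie_{s,i}$. Both values lie in $[u_{s+1},u_s]\subseteq[0,2\rho^s]$. Thus $\|z\|^2-\|\bar z\|^2\le8m\sum_{r<s}\rho^{2s}e_{s,r}$. For $r<s$ we have $\omega_{rs}\ge\rho^{2s-1}$, so $(\omega_{rs}-\frac12\rho^{2s})2^{-r}>8m\rho^{2s}$. We conclude that $\Phi(z)<\Phi(\bar z)$ unless $z$ is tight.
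\end{proof}

\paragraph{The zeros encode cuts.}
Let $\xi=\sum_{j\ge0}b_j2^{-j-1}\in(0,1)$ be irrational, with binary digits $b_j$. Its nearest point in $2^{-r}\Z$ is
\begin{equation}\label{eq:digits}
\tau_r=\sum_{j<r}b_j2^{-j-1}+b_r2^{-r}.
\end{equation}
The number $\xi$ lies between $\tau_r$ and $\tau_r+(1-2b_r)2^{-r-1}$. For $s>r$ both of these points are in $2^{-s}\Z$, so $\tau_s$ lies between them too. Hence $f_r(\tau_s)=(1-2b_r)(\tau_s-\tau_r)$, and the tight point given by \eqref{eq:digits} is a zero of $\Phi$.

Conversely, at a zero we have $|\tau_m-\tau_r|\le2^{-r-1}$ for all $r$. Equality makes $\tau_m$ an odd multiple of $2^{-r-1}$, so it holds for at most one $r$, and for none if $\tau_m\in\{0,1\}$. Some irrational $\xi\in(0,1)$ near $\tau_m$ therefore satisfies $|\xi-\tau_r|<2^{-r-1}$ for all $r$. So the zeros are exactly the tight points \eqref{eq:digits}, for $(b_0,\dots,b_m)\in\{0,1\}^{m+1}$.

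By \eqref{eq:digits}, $2^s(\tau_s-\tau_{s-1})=b_s-b_{s-1}$. With the convention $\ell_{r,r}=0$, at a zero we get, for $r<r'$,
\[
\sum_{s=r+1}^{r'}2^s(\ell_{s,r}-\ell_{s-1,r})=(1-2b_r)(b_{r'}-b_r)=|b_{r'}-b_r| .
\]
Summing the left-hand side over the edges $rr'$ of the graph gives a linear form $C$. Its value at a zero is the size of the cut defined by $b$.

\paragraph{Conclusion.}
The vertices of $P$ have coordinates in $2^{-m}\rho^m\Z$. We can therefore compute an integer $K$ of polynomial bit length such that $K\Phi$ is an integer at every vertex and $|C|\le K$ on $P$. The convex function $\Phi+C/(2K^2)$ is negative at every vertex that is not a zero of $\Phi$. Its maximum over $P$ is thus the size of a maximum cut divided by $2K^2$. This function has the form $\|z-c\|^2-\|c\|^2$, with $c$ rational of polynomial bit length. Translating by $c$ and clearing denominators completes the reduction. \qed

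\subsection{Proof of Theorem~\ref{thm:hard}}

Let $(P,k)$ be an instance of Theorem~\ref{thm:norm}, with $P\subseteq[-R,R]^m$ for an integer $R\ge1$ of polynomial bit length. We may assume $1\le k\le mR^2$. Apply Lemma~\ref{lem:real} with $\alpha_i=\beta_i=M$, where $M\ge2R$. The average payoff is $\bar x=mM/(m+1)$. Expanding $\phi_\lambda$ at $M/\bar x\in(1,2]$, the linear terms cancel within each pair, and
\[
E_\lambda=A+A'\big(\|z\|^2+O_\lambda(mR^3/M)\big),\qquad A'=\frac{\phi_\lambda''(M/\bar x)}{n\bar x^2}.
\]
Here $A=\frac2n\big(\phi_\lambda(0)+m\phi_\lambda(M/\bar x)\big)$. Take $M$ to be a large constant multiple of $mR^3$, so that the error term is below $1/4$. The maximum of $\|z\|^2$ is an integer. So the maximum of $E_\lambda$ is at least $A+A'(k-\frac14)$ for a yes-instance and at most $A+A'(k-\frac34)$ otherwise. By \eqref{eq:DE}, the corresponding values of $D_\lambda$ differ by $\Omega_\lambda(1/(mM^2))$. A rational $\eta$ strictly between them can be computed in polynomial time. \qed

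\section{The worst case of other inequality indices}

Let $\M_B$ be the set of probability distributions on $[0,B]$ with mean $1$. It is compact in the Wasserstein distance, which induces the weak topology. Write $\mu\preceq\nu$ if $\int\psi\,d\mu\le\int\psi\,d\nu$ for all continuous convex $\psi$. This is the Lorenz order: $\nu$ is at least as unequal as $\mu$. For an allocation $x$, let $\mu_x$ be the distribution of $nx_i/V$ for a uniformly random player $i$. A game is \emph{$B$-bounded} if $\mu_x\in\M_B$ for all core allocations $x$.

\begin{definition}
An \emph{inequality index} is a real function $I$ on $\bigcup_B\M_B$ that is continuous on each $\M_B$ and satisfies $I(\mu)<I(\nu)$ whenever $\mu\preceq\nu$ and $\mu\neq\nu$. It is \emph{stable under pooling} if, for all $\mu$ and $\nu$,
\[
I\big(\tfrac12\mu+\tfrac12\nu\big)\le\max\big(I(\mu),I(\nu)\big).
\]
\end{definition}

Call a core allocation $x$ \emph{$\varepsilon$-worst} if $I(\mu_x)\ge I(\mu_{x'})-\varepsilon$ for all core allocations $x'$.

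\begin{theorem}\label{thm:dich}
Let $I$ be an inequality index.
\begin{enumerate}
\item If $I$ is stable under pooling, then for all fixed $B$ and $\varepsilon>0$ there is a polynomial-time algorithm that finds an $\varepsilon$-worst allocation in every $B$-bounded game given by a two-sided description.
\item Otherwise, assuming SSEH, there are $B$ and $\varepsilon>0$ for which finding an $\varepsilon$-worst allocation is NP-hard, already in $B$-bounded assignment games.
\end{enumerate}
\end{theorem}

The index $\int\phi_\lambda\,d\mu$ is affine in $\mu$. So it is stable under pooling, as are its increasing transforms and maxima of several such indices. The Gini index is $\int F(1-F)\,dt$, where $F$ is the distribution function of $\mu$. It is strictly concave in $\mu$, so any two distinct distributions with the same Gini index violate stability. For this index a weaker form of hardness needs no hypothesis. It shows that the exact part of Theorem~\ref{thm:alg} does not extend to the Gini index unless P $=$ NP.

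\begin{proposition}\label{prop:gini}
Maximizing the Gini index over the core is NP-hard for assignment games with all $a_{ij}\le20$.
\end{proposition}

For the proof see the Appendix.

\subsection{Proof of Theorem~\ref{thm:dich}.1}

We show that finitely many separable convex objectives suffice. For $\mu\in\M_B$ let
\[
K_\mu=\{\nu\in\M_B:I(\nu)\le I(\mu)-\varepsilon/2\}.
\]
This set is compact and closed under midpoints, hence convex. It is disjoint from the compact convex set $\{\nu\in\M_B:\nu\succeq\mu\}$. By the separation theorem there is a continuous $g$ on $[0,B]$ with $\int g\,d\nu\le0$ on the first set and $\int g\,d\nu\ge3$ on the second. (If $K_\mu$ is empty, take $g=3$.)

Let $\check g$ be the largest convex function below $g$. It is continuous, and it is affine on each of the open intervals that make up $\{\check g<g\}$. Move the mass of $\mu$ in each such interval to the two endpoints, preserving its mean. The result $\nu$ satisfies $\nu\succeq\mu$ and $\int\check g\,d\mu=\int g\,d\nu\ge3$. Choose a rational piecewise linear convex $\psi_\mu$ within $1/2$ of $\check g$. Then $\int\psi_\mu\,d\mu>2$, while $\int\psi_\mu\,d\nu<1$ on $K_\mu$.

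The open sets
\[
O_\mu=\Big\{\nu\in\M_B:\int\psi_\mu\,d\nu>2,\ I(\nu)<I(\mu)+\varepsilon/2\Big\}
\]
cover $\M_B$. Fix a finite subcover, which depends only on $I$, $B$ and $\varepsilon$. For each of its members $O_\mu$, use Theorem~\ref{thm:alg}.2 to maximize $\int\psi_\mu\,d\mu_x$ over the core with additive error at most $1$. This is possible because $\psi_\mu$ is bounded and can be made nonnegative by adding a constant. Call $\mu$ \emph{successful} if the value found exceeds $1$. Return the allocation $x$ found for the successful $\mu$ with the largest $I(\mu)$.

For this $\mu$ we have $\mu_x\notin K_\mu$, so $I(\mu_x)>I(\mu)-\varepsilon/2$. If $x'$ is any core allocation and $\mu_{x'}\in O_{\mu'}$ in the subcover, then $\mu'$ is successful. Hence $I(\mu_{x'})<I(\mu')+\varepsilon/2\le I(\mu)+\varepsilon/2<I(\mu_x)+\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:dich}.2}

We first turn an arbitrary failure of stability into a local one, which a market can imitate.

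\begin{lemma}\label{lem:path}
Suppose $I$ is not stable under pooling. Then there are integers $B,k$ and a random pair $(X,\Delta)$ with $\Delta\in\{-1,0,1\}$ such that:
\begin{enumerate}
\item $X$ and $X+\Delta/k$ take values in $G=\{0,1/k,\dots,B\}$ and have mean $1$;
\item no gap between neighboring points of $G$ is crossed in both directions;
\item the distributions $\gamma_t$ of $X+t\Delta/k$ satisfy $\max_{0\le t\le1}I(\gamma_t)<I(\frac12\gamma_0+\frac12\gamma_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\mu_0,\mu_1$ and a number $c$ with $I(\mu_0),I(\mu_1)<c<I(\frac12\mu_0+\frac12\mu_1)$. By continuity we may assume that $\mu_0$ and $\mu_1$ both have support exactly $G$, for some integers $B\ge2$ and $k$. Let $\mu_*$ be the point mass at $1$, and consider
\[
\mathcal C=\big\{(b,\kappa): b,\kappa\ge0,\ b+\kappa\le1,\ I\big((1-b-\kappa)\mu_0+b\mu_1+\kappa\mu_*\big)\ge c\big\}.
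\]
This compact set contains a point with $\kappa=\kappa_0>0$. It avoids the sides $b=0$ and $b+\kappa=1$ of the triangle, because mixing with $\mu_*$ cannot raise $I$. Maximize $\kappa+\kappa_0b^2/2$ over $\mathcal C$. A maximizer has $\kappa\ge\kappa_0/2$, so it is interior to the triangle. The tangent to the level parabola at the maximizer meets $\mathcal C$ nowhere else. This gives a distribution $\nu$ with support $G$ and a nonzero signed measure $\sigma$ on $G$ such that, for some $a_0>0$,
\[
\nu+a\sigma\in\M_B\quad\text{and}\quad I(\nu+a\sigma)<I(\nu)\qquad\text{for }0<|a|\le a_0 .
\]

Put $\gamma_0=\nu-a_0\sigma$ and $\gamma_1=\nu+a_0\sigma$. Transform $\gamma_0$ into $\gamma_1$ by moving across each gap, in one direction, an amount of mass equal to the difference of their distribution functions. Since $\nu$ has full support, for small $a_0$ no mass needs to move twice. This defines $(X,\Delta)$ with properties 1 and 2.

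By convexity, $\gamma_t\preceq(1-t)\gamma_0+t\gamma_1$. Hence $I(\gamma_t)<I(\nu)$ for $t\ne1/2$. The same holds for $t=1/2$, since $\gamma_{1/2}\preceq\nu$ and $\gamma_{1/2}$ has mass outside $G$. Property 3 follows by compactness.
\end{proof}

Put $\nu=\frac12\gamma_0+\frac12\gamma_1$, and define $\varepsilon>0$ by $\max_tI(\gamma_t)=I(\nu)-5\varepsilon$. As $\Delta$ has mean $0$, the masses moving up and down are equal. Pair them arbitrarily. This gives finitely many types of pairs, with payoffs $(g+t/k,\,g'-t/k)$ at time $t\in[0,1]$. By property 2, $g'\ne g+1/k$. So each type is one of two kinds:
\begin{itemize}
\item \emph{spreading}, if $g\ge g'$: the two payoffs move apart as $t$ grows;
\item \emph{contracting}, if $g'\ge g+2/k$: they move together as $t$ grows.
\end{itemize}
The mass with $\Delta=0$ is grouped into \emph{static} pairs $(g,g)$. For a small constant $\eta$, fix a finite list of pairs whose type frequencies are within total variation $\eta$ of this distribution on types.

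Let a bipartite graph with sides $L,R$ of size $h\ge1/\eta$ be given. Each $u\in L$ gets a parameter $t_u\in[0,1]$ and a copy of the spreading pairs of the list, evaluated at time $t_u$. Each $w\in R$ gets a parameter $t_w\in[0,1]$ and a copy of the contracting pairs, evaluated at time $t_w$. Add $h$ copies of the static pairs, and impose
\begin{equation}\label{eq:nonedge}
t_u\le t_w\qquad\text{for all nonadjacent }u\in L,\ w\in R.
\end{equation}
Multiply all payoffs by $k$. Each pair then has one variable, and the variables of pairs attached to the same vertex are required to be equal. By Lemma~\ref{lem:real}, the resulting allocations form the core of an assignment game, with two extra players who get $0$.

The approximate frequencies, the two extra players and the rescaling to mean $1$ each change distributions by $O(\eta)$ in the Wasserstein distance. The implied constants depend only on $B$. For small $\eta$ all distributions below lie in $\M_{B+1}$, on which $I$ is uniformly continuous.

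Suppose that $L'\times R'$ is a biclique with sides of size $\lceil(1/2-\eta)h\rceil$. Set $t=1$ on $L'$ and on $R\setminus R'$, and $t=0$ elsewhere. This satisfies \eqref{eq:nonedge}, and the resulting distribution is within $O(\eta)$ of $\nu$. For small $\eta$, its index is at least $I(\nu)-\varepsilon$.

Suppose instead that there is no $K_{\eta h,\eta h}$, and take any core allocation. Let $\theta$ be the $\lceil\eta h\rceil$th largest parameter in $L$. Every $w\in R$ with $t_w<\theta$ is adjacent to all $u\in L$ with $t_u\ge\theta$, so there are fewer than $\eta h$ such $w$. There are also fewer than $\eta h$ vertices $u\in L$ with $t_u>\theta$. Reset these exceptional parameters to $\theta$, which changes the distribution by $O(\eta)$. Then raise all other parameters in $L$ to $\theta$, and lower all other parameters in $R$ to $\theta$. This only moves the payoffs of each pair apart, so it cannot decrease $I$. The final distribution is within $O(\eta)$ of $\gamma_\theta$. For small $\eta$, the original allocation therefore has index at most $I(\nu)-4\varepsilon$.

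An $\varepsilon$-worst allocation has index at least $I(\nu)-2\varepsilon$ in the first case and at most $I(\nu)-4\varepsilon$ in the second. A fixed finite table evaluates $I$ on $\M_{B+1}$ accurately enough to tell these apart. The result follows from (F3). \qed

\section*{Conclusions}

In two-sided markets with substitutes, worst-case fairness can be approximated to any accuracy, although its exact value is NP-hard to compute. For bounded markets and under SSEH, what makes such approximation possible is the stability of the index under pooling. Several questions remain open.
\begin{itemize}
\item Can Theorem~\ref{thm:dich}.2 be proved without SSEH? Proposition~\ref{prop:gini} is unconditional, but it only concerns exact optimization of one index.
\item Which indices that are stable under pooling admit a \emph{fully} polynomial scheme, or a scheme for unbounded markets? Theorem~\ref{thm:alg} gives both for the separable convex ones.
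\item The polytope of Theorem~\ref{thm:norm} has dimension $(m+1)^2$ and encodes $m+1$ bits. Can the Euclidean norm be maximized over a $d$-dimensional difference polytope in time $2^{\tilde O(\sqrt d)}$ times a polynomial in the input length?
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:boundary}}

Maximum Independent Set and Max-Cut are APX-hard on cubic graphs \cite{AK}. Their optima are linear in the number $h$ of vertices, so they are NP-hard to approximate within an additive $\varepsilon_0h$, for some $\varepsilon_0>0$. Let $H$ be a cubic graph on $h$ vertices. In each construction below $E_\lambda$ and $D_\lambda$ are bounded. By \eqref{eq:DE} it is therefore enough to produce a constant additive gap in $E_\lambda$.

\emph{Part 1.} Give the edges of $H$ weight $2$. Join each vertex $i$ to a new vertex $i'$ with weight $3$, and join every $i'$ to one further vertex $o$ with weight $1$. The payoffs $x_i=2$, $x_{i'}=1$, $x_o=0$ cover every edge, so the matching $\{ii'\}$ is optimal. The integer core is given by
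\[
x_o=0,\qquad x_i\in\{0,1,2\},\qquad x_{i'}=3-x_i,\qquad x_i+x_j\ge2\ \text{ for }ij\in E(H).
\]
The set $\{i:x_i=0\}$ ranges over all independent sets of $H$. Each of its members replaces a pair of payoffs $\{1,2\}$ by $\{0,3\}$. The average payoff is $\Theta(1)$, so by strict convexity each replacement raises $E_\lambda$ by the same amount $\Theta_\lambda(1/h)$.

\emph{Part 2.} Let the players of part 1 be the workers. For each edge introduce two firms, each of which values a set of workers at the weight of that edge if the set contains both endpoints, and at $0$ otherwise. In an optimal assignment one of the two is idle, and it gets $0$ in the core. So the wages cover every edge and exhaust $V=3h$. All firms therefore get $0$, and the possible wages are the core allocations of part 1. There are $O(h)$ players, so the same computation applies.

\emph{Part 3.} Replace each edge of $H$ by a path with three edges, so that $V=3|E(H)|$. Integer core allocations are indegree vectors of orientations, and $Sh_i=\deg(i)/2$. Let
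\[
\chi(s)=(1-s)\phi_\lambda(0)+s\phi_\lambda(2)-\phi_\lambda(2s),
\]
a strictly concave function that vanishes at $0$ and $1$. Then
\[
E_\lambda=\frac{\phi_\lambda(0)+\phi_\lambda(2)}2-\frac1{2V}\sum_i\deg(i)\,\chi\Big(\frac{x_i}{\deg(i)}\Big).
\]
Sources and sinks contribute nothing to the last sum. Any other vertex contributes $2\chi(1/2)$ if it has degree $2$. If it has degree $3$, it contributes at least $2\chi(1/2)$, by concavity. In that case reversing one edge makes it a source or a sink and affects just one other vertex, of degree $2$. So in some optimal orientation all vertices of $H$ are sources or sinks, and these define a cut of $H$. The path of a cut edge can be oriented at no cost, while the path of an uncut edge costs exactly $2\chi(1/2)$. The maximum of $E_\lambda$ is thus a constant minus $\chi(1/2)/3$ times the least fraction of uncut edges. \qed

\subsection*{Proof of Proposition~\ref{prop:gini}}

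Deciding whether a bipartite graph with $m$ vertices per side contains $K_{k,k}$ is NP-complete \cite[Problem GT24]{GJ}. Add $m$ vertices to each side, joined to all old and new vertices of the other side. Then add $2k$ isolated vertices to each side. The new graph has sides $L,R$ of size $h=2(m+k)$, and the question becomes whether it contains $K_{h/2,h/2}$.

Give each vertex a parameter $t\in[0,1]$, subject to \eqref{eq:nonedge}. A vertex of $L$ carries the pairs $(1+t,1-t)$ and $(3+t,5-t)$. A vertex of $R$ carries the pairs $(7+t,7-t)$ and $(9+t,11-t)$. Lemma~\ref{lem:real} gives an assignment game with all $a_{ij}\le20$.

On the core the Gini index is proportional to the convex function $\sum_{i<j}|x_i-x_j|$, so it is maximized when all parameters are $0$ or $1$. Let $a$ and $b$ count the parameters equal to $1$ in $L$ and in $R$, and let $n_g$ count the payoffs that are at most $g$. Then $\sum_{i<j}|x_i-x_j|=\sum_{g=0}^{10}n_g(n-n_g)$. For $c\in\{1,4,7,10\}$, the numbers $n_{c-1}+n_c$ and $n_{c+1}$ do not depend on the parameters. So the sum is a constant minus
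\[
\tfrac12\sum_c(n_c-n_{c-1})^2=2\big[(h-a)^2+a^2+(h-b)^2+b^2\big].
\]
This is smallest exactly when $a=b=h/2$. By \eqref{eq:nonedge}, these values are feasible if and only if the graph contains $K_{h/2,h/2}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AHO} R. Ahuja, D. Hochbaum and J. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. \emph{Algorithmica} 39, 2004.
\bibitem{AK} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237, 2000.
\bibitem{BGKL} H. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen. Computational complexity of norm-maximization. \emph{Combinatorica} 10, 1990.
\bibitem{BI12} C. Bonchi\c{s} and G. Istrate. A parametric worst-case approach to fairness in TU-cooperative games. arXiv:1208.0283, 2012.
\bibitem{BI14} C. Bonchi\c{s} and G. Istrate. Minimum entropy submodular optimization (and fairness in cooperative games). arXiv:1402.4343, 2014.
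\bibitem{CFJo} J. Cardinal, S. Fiorini and G. Joret. Minimum entropy orientations. \emph{Oper. Res. Lett.} 36, 2008.
\bibitem{CFJs} J. Cardinal, S. Fiorini and G. Joret. Tight results on minimum entropy set cover. \emph{Algorithmica} 51, 2008.
\bibitem{CK} F. Cowell and K. Kuga. Additivity and the entropy concept: an axiomatic approach to inequality measurement. \emph{J. Econom. Theory} 25, 1981.
\bibitem{DP} X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. \emph{Math. Oper. Res.} 19, 1994.
\bibitem{DS} Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. \emph{Proc. SODA}, 2015.
\bibitem{GGSV} R. Gangam, N. Garg, P. Shahkar and V. Vazirani. Equitable core imputations for max-flow, MST and $b$-matching games. arXiv:2403.06037, 2024.
\bibitem{GJ} M. Garey and D. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GS} F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. \emph{J. Econom. Theory} 87, 1999.
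\bibitem{HN} D. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{ILG} R. Irving, P. Leather and D. Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{J. ACM} 34, 1987.
\bibitem{KSS} Y. Kanoria, D. Saban and J. Sethuraman. The size of the core in assignment markets. arXiv:1407.2576, 2014.
\bibitem{KC} A. Kelso and V. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1982.
\bibitem{Ma} P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. \emph{Algorithms} 11, 2018.
\bibitem{PL} R. Paes Leme. Gross substitutability: an algorithmic survey. \emph{Games Econom. Behav.} 106, 2017.
\bibitem{Qu} T. Quint. Characterization of cores of assignment games. \emph{Internat. J. Game Theory} 19, 1991.
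\bibitem{RS} P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. \emph{Proc. STOC}, 2010.
\bibitem{Sc} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SS} L. Shapley and M. Shubik. The assignment game I: the core. \emph{Internat. J. Game Theory} 1, 1971.
\bibitem{Sh} A. Shorrocks. Inequality decomposition by population subgroups. \emph{Econometrica} 52, 1984.
\bibitem{To} D. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{Va} V. Vazirani. Fair core imputations for the assignment game: new solution concepts and efficient algorithms. arXiv:2402.11437, 2024.
\bibitem{Ya} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{Za} N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Math. Programming} 5, 1973.
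\end{thebibliography}

\end{document}
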